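\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ph}{\varphi}
\newcommand{\eps}{\varepsilon}

\title{Convergence Rates of Proximal Hamiltonian Monte Carlo without Inward Acceptance, and a Phase Transition for the $\ell_1$ Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Proximal Hamiltonian Monte Carlo (p-HMC) samples posteriors proportional to $e^{-f-g}$, where $f$ is smooth and $g$ is convex but non-smooth. Shukla, Vats and Chi proved geometric ergodicity under tail conditions, provided that single leapfrog steps have positive probability and that inward proposals are asymptotically always accepted. We bound the rate of convergence without either proviso. We assume a Poincar\'e inequality and a mild bound on the smoothed gradient, both weaker than their tail conditions. For any non-resonant number of leapfrog steps, the error after $n$ iterations is then controlled from above and below by the posterior mass of the states where acceptance is rare. Convergence is always at least polynomial, and it is geometric exactly when the acceptance probability is bounded below. The Poincar\'e inequality is also necessary for geometric ergodicity. For the $\ell_1$ prior with a fixed number $L\ge2$ of steps and a correlated $f$ growing like $\|x\|^m$, $1<m<2$, we find a phase transition. At every step size, convergence is geometric if $m>3/2$, whereas the error is $\exp\{-\Theta((\log n)^{m/(m-1)})\}$ if $m<3/2$.
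\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{parsity}, low rank and positivity usually enter a Bayesian signal model through a prior that is not differentiable. Posterior means and credible intervals must then be computed by Markov chain Monte Carlo (MCMC), and their reliability depends on how fast the chain converges.

Proximal MCMC \cite{pereyra,dmp} makes gradient-based proposals available for such posteriors by replacing non-smooth terms with their Moreau-Yosida (MY) envelopes. The idea was brought to Hamiltonian Monte Carlo (HMC) in \cite{chaari}. Shukla, Vats and Chi \cite{svc} study the variant that smooths only the penalty, called p-HMC. Their main theorem gives geometric ergodicity under three kinds of hypotheses:
\begin{itemize}
\item The smooth part has a gradient that diverges, points outward, and dominates the gradient of the smoothed penalty.
\item The number of leapfrog steps equals one with positive probability.
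\item Far in the tails, inward proposals are accepted with probability tending to one.
\end{itemize}
The first excludes logistic regression. The second excludes the usual implementation with a fixed number of steps. The third is hard to check, and nothing is concluded when it fails.

\noindent\textbf{Contributions.} We replace that theorem by two-sided bounds which cover both geometric and slower convergence.
\begin{itemize}
\item We bound the error of p-HMC above and below through the distribution of its acceptance probability (Theorem~\ref{thm:main}). The number of steps may be fixed, the smooth part may be non-convex, and the penalty may contain constraints.
\item We deduce polynomial convergence with no hypothesis on acceptance, and a necessary and sufficient condition for geometric ergodicity (Corollaries~\ref{cor:iff} and \ref{cor:svc}).
\item For the $\ell_1$ prior we locate a phase transition at tail exponent $3/2$. We find the critical step size at that exponent and the rate in the slow phase (Theorem~\ref{thm:l1}).
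\item We give explicit tuning conditions, free of the MY parameter, for Gaussian and logistic models. These cover the three models of \cite{svc} with a fixed number of steps (Theorem~\ref{thm:tuning}).
\end{itemize}

Section~\ref{sec:prelim} fixes the setting and reviews earlier work, and Section~\ref{sec:phmc} describes the sampler. Section~\ref{sec:prop} states the main results. Section~\ref{sec:tuning} applies them to tuning, and Section~\ref{sec:conc} concludes. Proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}
\subsection{Bayesian models}
The target is a probability density $\pi=e^{-U}$ on $\Real^d$ with $U=f+g$. As in \cite{svc}, $\nabla f$ is Lipschitz with constant $C_f>0$, and $g:\Real^d\to\Real\cup\{\infty\}$ is convex, lower-semicontinuous and proper. The normalizing constant is absorbed into $f$. The state space is $D=\{g<\infty\}$, and $\partial U=\nabla f+\partial g$.

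For $\lambda>0$, the MY-envelope is $g^\lambda(x)=\min_y\{g(y)+\|y-x\|^2/(2\lambda)\}$. We use the following standard facts \cite{bc}. The envelope is convex, its gradient is $1/\lambda$-Lipschitz, and $\|\nabla g^\lambda(x)\|\le\|\xi\|$ for all $\xi\in\partial g(x)$. If $g$ is Lipschitz on $\Real^d$, then $\nabla g^\lambda$ and $g-g^\lambda$ are bounded.

We write $\Ball(x,r)$ for a closed ball, $|\cdot|$ for the volume of a set, $\gamma$ for the law $N(0,I)$, and $\|\cdot\|_\pi$ for the norm of $L^2(\pi)$. A \emph{test function} is a bounded $C^1$ function with bounded gradient. The target satisfies a \emph{Poincar\'e inequality} if, for some $C_P<\infty$ and all test functions,
\begin{equation}\label{eq:PI}
\Var_\pi(\ph)\le C_P\|\nabla\ph\|_\pi^2 .
\end{equation}
Every log-concave law satisfies \eqref{eq:PI}, with $C_P$ at most a universal multiple of the trace of its covariance \cite{bobkov}.

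\subsection{Rates of convergence}
A Markov kernel $P$ is \emph{geometrically ergodic} if there are $\rho<1$ and a finite function $V$ such that $\|P^n(x,\cdot)-\pi\|_{\rm TV}\le V(x)\rho^n$ for all $x\in D$ and $n\ge1$. Slower convergence is measured, as in \cite{rw,alpw}, by
\[
\Gamma_n=\sup_{|\ph|\le1}\Var_\pi(P^n\ph).
\]
By Cauchy--Schwarz, $\|\mu P^n-\pi\|_{\rm TV}\le\|d\mu/d\pi\|_\pi\,\Gamma_n^{1/2}$ for any initial law $\mu\ll\pi$.

\subsection{Earlier convergence results}
Inward acceptance was introduced for the Metropolis-adjusted Langevin algorithm (MALA) by Roberts and Tweedie \cite{rtmala}. It was extended to HMC in \cite{lbbg}, on which the proof in \cite{svc} rests. That geometric ergodicity requires acceptance to be bounded below goes back to \cite{rtrwm}.

Durmus, Moulines and Saksman \cite{dms} verify inward acceptance for a fixed number of steps. They treat $C^3$ potentials of growth $\|x\|^m$, $1<m\le2$, with matching derivative bounds. Related results for No-U-Turn samplers are in \cite{gruffaz}. For MALA, \cite{dm} treats smooth potentials that are strongly convex at infinity. Liu and Tong \cite{lt} allow a Lipschitz penalty and obtain an explicit spectral gap for subgradient MALA, assuming strong log-concavity and a small step. Transfers of Poincar\'e inequalities from diffusions to Markov chains, with applications to potentials of bounded gradient, appear in \cite{transfer}.

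Several of our tools are borrowed. Weak Poincar\'e inequalities come from \cite{rw,alpw}. We compare p-HMC with the proximal sampler of \cite{lst}, whose gap under \eqref{eq:PI} was proved in \cite{ccsw}. A topological argument for surjectivity of the leapfrog map appears in \cite{dms}, and our non-resonance condition is a discrete analogue of that of Dolph \cite{dolph}. That crossing a kink causes a first-order energy error is known; see \cite{dinh}.

\section{Proximal Hamiltonian Monte Carlo}\label{sec:phmc}
Let $F=\nabla f+\nabla g^\lambda$, fix a step size $\eps>0$, and take the identity mass matrix. From $x\in D$, the sampler draws $p\sim\gamma$ and, independently, a length $L\ge1$ with probability $w_L$. Starting from $(x_0,p_0)=(x,p)$, it iterates
\begin{equation}\label{eq:leap}
x_{k+1}=x_k+\eps p_k-\tfrac{\eps^2}{2}F(x_k),\qquad
p_{k+1}=p_k-\tfrac{\eps}{2}\{F(x_k)+F(x_{k+1})\}.
\end{equation}
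Put $\Delta U=U(x_L)-U(x)$ and $\Delta H=\Delta U+\frac12\|p_L\|^2-\frac12\|p\|^2$. The chain moves to $x_L$ with probability $\min\{1,e^{-\Delta H}\}$ and otherwise stays at $x$. Its kernel $P$ is $\pi$-reversible. We say that $L$ is \emph{fixed} if $w_L=1$.

Let $a_L(x)=\int\min\{1,e^{-\Delta H}\}\,\gamma(dp)$ be the acceptance probability with $L$ steps. For a set $\cN$ of lengths, write
\[
a_\cN=\sum_{L\in\cN}w_La_L,\qquad a=\sum_{L\ge1}w_La_L .
\]

\section{Properties of p-HMC}\label{sec:prop}
\subsection{Assumptions}
We ask that the smoothed gradient is not large where the true one is small.

\begin{assum}\label{ass:F}
There is $C_0$ such that $\|F(x)\|\le C_0(1+\|\xi\|)$ for all $x\in D$ and $\xi\in\partial U(x)$.
\end{assum}

For $\xi=\nabla f(x)+\xi_g$ with $\xi_g\in\partial g(x)$, we have
\begin{equation}\label{eq:Fbound}
\|F(x)\|\le\|\nabla f(x)\|+\|\xi_g\|\le\|\xi\|+2\min\{\|\nabla f(x)\|,\|\xi_g\|\}.
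\end{equation}
So Assumption~\ref{ass:F} holds whenever $f$ or $g$ is Lipschitz, in particular for every norm penalty. It also follows from the tail conditions of \cite{svc}; see Corollary~\ref{cor:svc}.

With several leapfrog steps, the endpoint may fail to depend on the momentum. To exclude this, let $\cR_L=\{4\sin^2(j\pi/2L):1\le j\le L-1\}$, where $\pi$ inside a sine is the usual number.

\begin{definition}\label{def:nr}
A length $L$ is \emph{non-resonant} if there are a symmetric matrix $A$ and $\kappa,b\ge0$, with $b=0$ unless $g$ is Lipschitz, such that
\[
\|F(x)-F(y)-A(x-y)\|\le\kappa\|x-y\|+b\qquad\text{for all }x,y\in\Real^d,
\]
and every eigenvalue of $\eps^2A$ is at distance greater than $\eps^2\kappa$ from every point of $\cR_L$.
\end{definition}

\begin{remark}\label{rem:nr}
Since $\cR_1$ is empty, $L=1$ is non-resonant at every step size. Taking $A=0$ shows that $L$ is non-resonant if $\eps\sqrt{C_f+1/\lambda}<2\sin(\pi/2L)$. For Lipschitz $g$, the term $1/\lambda$ can be dropped. If in addition $\nabla f$ is bounded or $\nabla^2f$ vanishes at infinity, then $\kappa$ can be taken arbitrarily small, and every $L$ is non-resonant at every step size.

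Resonance does have to be excluded. If $\pi=N(0,1)$, $g=0$, $L$ is fixed and $\eps^2\in\cR_L$, then $(x_L,p_L)=\pm(x,p)$. Every proposal is accepted, yet $|x|$ never changes.
\end{remark}

\subsection{Geometric and slower convergence}
\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:F} hold.
\begin{enumerate}[label=(\alph*)]
\item For all $n\ge1$, $\Gamma_n\ge\frac14\pi\{a<1/(4n)\}$. If p-HMC is geometrically ergodic, then $\inf_Da>0$ and $\pi$ satisfies a Poincar\'e inequality.
\item Suppose that $\pi$ satisfies a Poincar\'e inequality. Let $\cN$ be a finite, non-empty set of non-resonant lengths with $w_L>0$. Then there are $c,C>0$ such that
\begin{equation}\label{eq:rate}
\Gamma_n\le\exp(-nt^C)+C\,\pi\{a_\cN<t\}\qquad\text{for all }n\ge1,\ 0<t\le\tfrac12,
\end{equation}
and $\Gamma_n\le Cn^{-c}$.
\item If, in the setting of (b), $\inf_Da_\cN>0$, then there are $\theta,\rho\in(0,1)$ and $C$ such that
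\[
\|P^n(x,\cdot)-\pi\|_{\rm TV}\le C\pi(x)^{-\theta}\rho^n\qquad\text{for all }x\in D,\ n\ge1 .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
The three parts are proved in Appendix~\ref{app:main}.
\end{proof}

\begin{corollary}\label{cor:iff}
Let Assumption~\ref{ass:F} hold, and let every length with $w_L>0$ be non-resonant. Then p-HMC is geometrically ergodic if and only if \eqref{eq:PI} holds and $\inf_Da>0$. If \eqref{eq:PI} holds and only finitely many lengths are used, then for some $c,C>0$ and all large $n$,
\[
\tfrac14\,\pi\{a<1/(4n)\}\ \le\ \Gamma_n\ \le\ C\,\pi\{a<n^{-c}\}+e^{-\sqrt n}.
\]
\end{corollary}
\begin{proof}
If $\inf_D a>0$, then $\inf_D a_\cN>0$ for a large finite $\cN$, so (a) and (c) give the equivalence. For the upper bound, take $t=n^{-1/(2C)}$ in \eqref{eq:rate}.
\end{proof}

The next statement keeps only parts (a) and (c) of Assumption~2 in \cite{svc}.

\begin{corollary}\label{cor:svc}
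Suppose that
\begin{equation}\label{eq:tail}
\lim_{\|x\|\to\infty}\|\nabla f(x)\|=\infty,\qquad
\liminf_{\|x\|\to\infty}\frac{\langle\nabla f(x),x\rangle}{\|\nabla f(x)\|\|x\|}>0 .
\end{equation}
Then Assumption~\ref{ass:F} and \eqref{eq:PI} hold for every $g$ and $\lambda$. If also $w_1>0$, then at every step size $\Gamma_n\le Cn^{-c}$ for some $c,C>0$. In that case p-HMC is geometrically ergodic as soon as $\liminf_{\|x\|\to\infty,\,x\in D}a_1(x)>0$.
\end{corollary}
\begin{proof}
The argument is in Appendix~\ref{app:svc}.
\end{proof}

\begin{remark}
Corollary~\ref{cor:svc} contains Theorem~1 of \cite{svc}, whose proof requires $\eps$ to be small. Under the hypotheses there, $\|F(x)\|\to\infty$, and for large $x$ we have $\|F(x)\|\le C\|x\|$ and $\langle F(x),x\rangle\ge c\|F(x)\|\|x\|$. For small $\eps$ this gives $\|x-\eps^2F(x)/2\|-\|x\|\to-\infty$. The one-step proposal therefore goes inward with probability tending to one, and inward acceptance for it forces $a_1(x)\to1$.
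\end{remark}

\subsection{Example: The $\ell_1$-norm prior}
Let $g(x)=\alpha\|x\|_1$ with $\alpha>0$, and let $1<m<2$. Suppose that $f$ is convex and $C^2$. Suppose also that, as $r\to\infty$, $r^{-m}f(r\,\cdot)$ converges in $C^2$ on compact subsets of $\Real^d\setminus\{0\}$ to a function $f_\infty$ with positive definite Hessian. The limit is $m$-homogeneous, so away from the origin it is positive and has non-zero gradient. Define
\[
q(u)=\langle\nabla f_\infty(u),\nabla^2f_\infty(u)\nabla f_\infty(u)\rangle,\qquad
\omega=\sup_{\|u\|=1}\frac{1}{q(u)}\sum_{i:\,u_i=0}|\partial_if_\infty(u)| .
\]
Thus $\omega>0$ means that the gradient has a component across some coordinate hyperplane.

An example is the robust regression loss $f(x)=(1+\|y-Bx\|^2)^{m/2}$ with $B$ of full column rank. It satisfies all the tail conditions of \cite{svc}, and $\omega>0$ unless $B^{\sf T}B$ is diagonal.

\begin{theorem}\label{thm:l1}
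In this setting, let $\omega>0$ and let $\eps,\lambda>0$ be arbitrary. In (a) and (b), let $L\ge2$ be fixed and put $\eps_*=\sqrt{8\alpha\omega(L-1)}/L$.
\begin{enumerate}[label=(\alph*)]
\item If $m>3/2$, or if $m=3/2$ and $\eps>\eps_*$, then p-HMC is geometrically ergodic.
\item If $m<3/2$, or if $m=3/2$ and $\eps<\eps_*$, then p-HMC is not geometrically ergodic. For some $c,C>0$ and all large $n$,
\[
\exp\{-C(\log n)^{m/(m-1)}\}\le\Gamma_n\le\exp\{-c(\log n)^{m/(m-1)}\}.
\]
\item If instead $w_1>0$, then p-HMC is geometrically ergodic for every $m\in(1,2)$.
\end{enumerate}
\end{theorem}
\begin{proof}
The argument is in Appendix~\ref{app:ex}.
\end{proof}

\begin{remark}
At distance $r$ from the origin, the curvature of $f$ makes the integrator lose energy of order $r^{3m-4}$. Crossing a kink of the prior after the first step can add energy of order $r^{m-1}$. The two effects balance at $m=3/2$, where it is the \emph{small} step sizes that fail. The smooth potentials of \cite{dms} show no such transition.
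\end{remark}

\section{Choice of $\eps$, $L$ and $\lambda$}\label{sec:tuning}
For common models, Theorem~\ref{thm:main} reduces to conditions that can be read off from the likelihood.

\begin{theorem}\label{thm:tuning}
The following hold for every $\lambda>0$.
\begin{enumerate}[label=(\alph*)]
\item Let $f(x)=\frac12\langle x,Ax\rangle+f_0(x)$ with $A\succeq0$. Let $f_0$ and $g$ be Lipschitz, and assume \eqref{eq:PI}. Fix $L$, and suppose that no eigenvalue of $\eps^2A$ lies in $\cR_L$. If $\eps^2\|A\|<4$, then p-HMC is geometrically ergodic. If $\eps^2\|A\|>4$, then $n^{-C}\le\Gamma_n\le n^{-c}$ for some $c,C>0$ and all large $n$.
\item If $f$ is convex, $g$ is Lipschitz, $w_1>0$ and $\eps^2C_f<4$, then p-HMC is geometrically ergodic.
\item Let $f$ be quadratic with Hessian $A\succ0$, let $g$ be the convex indicator of $[0,\infty)^d$, and let $w_1=1$. Then p-HMC is geometrically ergodic if and only if $I-\eps^2A/2$ has no negative entry.
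\end{enumerate}
\end{theorem}
\begin{proof}
The argument is in Appendix~\ref{app:ex}.
\end{proof}

Sparse logistic regression is the case $A=0$ of (a), so it is geometrically ergodic for all $\eps$, $L$ and $\lambda$. The lasso and nuclear-norm models of \cite{svc} also fall under (a), as does compressed sensing, where $A$ is singular. These targets are log-concave, so \eqref{eq:PI} is automatic, and at most $d(L-1)$ step sizes are resonant. The last claim of (a) shows that the polynomial rate in Theorem~\ref{thm:main}(b) cannot be improved in general.

\section{Conclusion}\label{sec:conc}
Under a Poincar\'e inequality and away from resonance, the rate of p-HMC is governed by the mass of the states at which it rarely accepts. In the models above, the type of convergence does not depend on $\lambda$, but it can depend on whether single steps are ever taken. We have not tracked the dependence of the constants on the dimension, or the best exponent in \eqref{eq:rate}. Resonant lengths and the boundary cases $\eps=\eps_*$ and $\eps^2\|A\|=4$ are not classified.

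\appendices
\section{Auxiliary results}
Positive constants $c,C$ may change from line to line. They may depend on the target, the tuning and $\cN$, but not on $x$, $n$, $\ph$, or the parameters $R,s,t$ below. A \emph{centered} function is a bounded measurable function with $\pi$-mean zero.

\subsection{The potential}
For every $z$, the function $U+\frac{C_f}{2}\|\cdot-z\|^2$ is convex. Hence, on a ball $\Ball$ of radius $r$ and positive mass, $\pi$ is a log-concave function times a factor between $1$ and $e^{C_fr^2/2}$. Let $\ph_\Ball$ be the $\pi$-average of a test function on $\Ball$. The bound from \cite{bobkov} gives
\begin{equation}\label{eq:local}
\int_\Ball(\ph-\ph_\Ball)^2d\pi\le C(r)\int_\Ball\|\nabla\ph\|^2d\pi ,
\end{equation}
with $C(r)$ independent of the center.

For $x\in\Real^d$, let $\hat x$ minimize $W_x=U+C_f\|\cdot-x\|^2$, and put $v(x)=x-\hat x$.

\begin{lemma}\label{lem:v}
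The map $v$ is $1$-Lipschitz. For $x\in D$ and $0\le\tau\le1$,
\begin{equation}\label{eq:descent}
U(x-\tau v(x))+C_f\tau^2\|v(x)\|^2\le U(x)-\tfrac12\tau C_f\|v(x)\|^2 .
\end{equation}
Under Assumption~\ref{ass:F}, $\|F(x)\|\le C(1+\|v(x)\|)$.
\end{lemma}
\begin{proof}
We have $2C_fv(x)\in\partial U(\hat x)$. Monotonicity of $\partial U+C_fI$ gives $2\langle x-y,\hat x-\hat y\rangle\ge\|\hat x-\hat y\|^2$, which is equivalent to $\|v(x)-v(y)\|\le\|x-y\|$. Since $W_x$ is $C_f$-strongly convex, $W_x(\hat x)\le U(x)-C_f\|v(x)\|^2/2$. Convexity along the segment from $x$ to $\hat x$ then gives \eqref{eq:descent}. For the last claim, apply Assumption~\ref{ass:F} at $\hat x$ and use that $F$ is Lipschitz.
\end{proof}

If a continuous map $T$ satisfies $\|Tx-Ty\|\ge\|x-y\|/2$, then its inverse is $2$-Lipschitz, so
\begin{equation}\label{eq:cov}
\int h(Tx)\,dx\le2^d\int h(x)\,dx\qquad(h\ge0).
\end{equation}
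Taking $Tx=x-v(x)/2$ and $h=\pi$, and using \eqref{eq:descent}, we obtain
\begin{equation}\label{eq:subg}
\int e^{C_f\|v\|^2/4}\,d\pi\le2^d .
\end{equation}

\subsection{The leapfrog map}
For each $L$, the map $(x,p)\mapsto(x_L,p_L)$ is Lipschitz, and induction in \eqref{eq:leap} gives
\begin{equation}\label{eq:traj}
\|x_L-x\|+\|p_L\|\le C_L(\|p\|+\|F(x)\|).
\end{equation}
Write $(x_L^0,p_L^0)$ for the endpoint started from $(x,0)$. Let
$Q_L(x,\Omega)=\int\mathbf 1\{x_L\in\Omega\}\min\{1,e^{-\Delta H}\}\gamma(dp)$, so that $P\ge w_LQ_L$.

\begin{lemma}\label{lem:end}
Let $L$ be non-resonant. There is $C$ such that the following hold for all $x\in D$ and $R\ge1$.
\begin{enumerate}[label=(\alph*)]
\item Suppose $\|p_L^0\|\le R$, and let $\Omega\subset\Ball(x_L^0,R)$ be Borel. The momenta with $x_L\in\Omega$ satisfy $\|p\|+\|p_L\|\le CR$ and have $\gamma$-measure at least $e^{-CR^2}|\Omega|$. Moreover,
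\[
Q_L(x,dy)\ge e^{-CR^2}\min\{1,\pi(y)/\pi(x)\}\,dy\quad\text{on }\Ball(x_L^0,R).
\]
\item Suppose $\Lambda=\{p:\|p\|\le R,\ \Delta H\le R^2\}$ has $\gamma(\Lambda)\ge e^{-R^2}$. Then
\[
Y=\{y\in\Ball(x_L^0,CR):U(y)\le U(x)+CR^2\}
\]
has volume at least $e^{-CR^2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
We first show that $p\mapsto x_L(x,p)$ is onto, and that
\begin{equation}\label{eq:inverse}
\|p-\tilde p\|\le C\big(\|x_L(x,p)-x_L(x,\tilde p)\|+b\big).
\end{equation}
Both claims are clear for $L=1$. For $L\ge2$, the trajectories from $x_0=x$ to $x_L=y$ correspond to the solutions $\mathbf x=(x_1,\dots,x_{L-1})$ of
\[
2x_k-x_{k-1}-x_{k+1}=\eps^2F(x_k),\qquad1\le k<L,
\]
with $p$ recovered from $x_1$. The second-difference matrix $\mathsf D$ of order $L-1$ has spectrum $\cR_L$. By Definition~\ref{def:nr}, the symmetric matrix $J=\mathsf D\otimes I-\eps^2I\otimes A$ is invertible and $\eps^2\kappa\|J^{-1}\|<1$. The system reads
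\[
\mathbf x=J^{-1}\{\eps^2\tilde F(\mathbf x)+e_1\otimes x+e_{L-1}\otimes y\},
\]
where $\tilde F$ applies $z\mapsto F(z)-Az$ to each block. We have $\|\tilde F(\mathbf x)-\tilde F(\tilde{\mathbf x})\|\le\kappa\|\mathbf x-\tilde{\mathbf x}\|+b\sqrt L$. The right-hand side of the system therefore maps a large ball continuously into itself, and Brouwer's theorem gives a solution. Subtracting the systems for two trajectories gives $\|\mathbf x-\tilde{\mathbf x}\|\le C(\|y-\tilde y\|+b)$. Since $x_1-\tilde x_1=\eps(p-\tilde p)$, this proves \eqref{eq:inverse}.

(a) Taking $\tilde p=0$ in \eqref{eq:inverse} gives $\|p\|\le CR$, and then $\|p_L\|\le CR$ by Lipschitz continuity. These momenta are mapped onto $\Omega$ by a Lipschitz map, so their volume is at least $c|\Omega|$. The Gaussian density on them is at least $e^{-CR^2}$. Finally, $\min\{1,e^{-\Delta H}\}\ge e^{-\|p_L\|^2/2}\min\{1,e^{-\Delta U}\}$.

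(b) For $p\in\Lambda$ we have $\|x_L-x_L^0\|\le CR$ and $\Delta U\le3R^2/2$. If $b=0$, then by \eqref{eq:inverse} the image of $\Lambda$ has volume at least $c|\Lambda|\ge c\gamma(\Lambda)$. Otherwise $g$ is Lipschitz, so $U(y+z)+U(y-z)\le2U(y)+C$ for all $y$ and all $\|z\|\le1$. Thus $U\le U(y)+C$ on at least half of $\Ball(y,1)$. Apply this at any one point $y$ of the image of $\Lambda$.
\end{proof}

\subsection{Reversibility}
For a $\pi$-reversible kernel $S$, put
\[
\cE^S_\pm(\ph)=\langle\ph,(I\pm S)\ph\rangle_\pi=\tfrac12\iint(\ph(x)\pm\ph(y))^2\,\pi(dx)S(x,dy),
\]
and write $\cE_\pm=\cE_\pm^P$. A symmetric set $\Sigma$ of pairs contributes at most
\begin{equation}\label{eq:sym}
2\int\ph(x)^2\,S(x,\{y:(x,y)\in\Sigma\})\,\pi(dx)
\end{equation}
to $\cE_\pm^S(\ph)$.

A \emph{move} is a triple $(L,x,p)$ with $x,x_L\in D$. Its \emph{reversal} is $(L,x_L,-p_L)$. Reversal is an involution that changes the sign of $\Delta H$. It preserves volume, because a leapfrog step is a composition of shears. It therefore preserves the measure $w_L\min\{1,e^{-\Delta H}\}\pi(dx)\gamma(dp)$.

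For a set $E$ of moves, let $E^*$ be the set of their reversals. Let $a[E](x)$ be the probability that the chain at $x$ proposes and accepts a move in $E$. Integrating $\ph(x)^2\le2(\ph(x)\pm\ph(x_L))^2+2\ph(x_L)^2$ over $E$ gives, for either sign,
\begin{equation}\label{eq:rev}
\int\ph^2a[E]\,d\pi\le4\cE_\pm(\ph)+2\int\ph^2a[E^*]\,d\pi .
\end{equation}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\subsection{Part (b)}
We compare $P$ with a reference kernel on a set where $U$ is nearly flat. Outside that set, \eqref{eq:rev} controls $\ph$ directly.

\emph{Step 1: the reference kernel.} Let $\eta$ be the Gaussian density proportional to $e^{-2C_f\|z\|^2}$. Let $X\sim\pi$, and let $Z-X$ be independent of $X$ with density $\eta$. The kernel $S$ draws $Z$ given $X$, and then redraws $X$ given $Z$. It is $\pi$-reversible, with density
\begin{equation}\label{eq:S}
S(x,y)=\pi(y)\int\frac{\eta(z-x)\eta(z-y)}{(\eta*\pi)(z)}\,dz .
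\end{equation}
For centered $\ph$, put $\psi(z)=\mathbb E[\ph(X)\mid Z=z]$. Then $S\ph=\eta*\psi$ is a centered test function, and
\[
\langle\ph,S\ph\rangle_\pi=\mathbb E\psi(Z)^2\ge0,\qquad \cE_-^S(\ph)=\mathbb E(\ph(X)-\psi(Z))^2 .
\]
Jensen's inequality gives $\|\ph-S\ph\|_\pi^2\le\cE_-^S(\ph)$. Also
\[
\nabla S\ph(x)=4C_f\int(z-x)\eta(z-x)\{\psi(z)-\ph(x)\}\,dz,
\]
so Cauchy--Schwarz gives $\|\nabla S\ph\|_\pi^2\le4C_f\cE_-^S(\ph)$. Applying \eqref{eq:PI} to $S\ph$, we get
\begin{equation}\label{eq:Sgap}
\cE_\pm^S(\ph)\ge c_S\|\ph\|_\pi^2,\qquad c_S=(1+2\sqrt{C_fC_P})^{-2}.
\end{equation}

Put $\delta=c_S/52$. For $0<t\le1/2$, put $s=\sqrt{1+\log(1/t)}$, so that $s\ge1$ and $t^{-1}\le e^{s^2}\le t^{-3}$. For a constant $K$ chosen below, let $G$ be the set of $x\in D$ such that
\begin{gather}
U(y)\ge U(x)-Ks^2-C_f\|y-x\|^2\quad\text{for all }y,\label{eq:G1}\\
|\{y\in\Ball(x,Ks):U(y)\le U(x)+Ks^2\}|\ge e^{-Ks^2}.\label{eq:G2}
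\end{gather}

\emph{Step 2: outside $G$.} We show that $K$ can be chosen, independently of $t$, so that
\begin{equation}\label{eq:hardy}
\int_{G^c}\ph^2d\pi\le e^{Cs^2}\cE_\pm(\ph)+12\delta\|\ph\|_\pi^2+\int_{\{a_\cN<t\}}\ph^2d\pi .
\end{equation}
In this step the constants $C,C_1,C_2$ do not depend on $K$. Choose $C_1\ge1$ such that $R=C_1s$ satisfies $\gamma(\|p\|>R)+e^{-R^2}\le\delta t/2$ for all $t$. Let
\[
E=\{L\in\cN,\ x\notin G,\ \|p\|\le R,\ \Delta H\le R^2\}.
\]
Then $a[E]\ge t/2$ on $\{a_\cN\ge t\}\setminus G$. Also $a[E^*](x)\le\delta t/2+\max_{L\in\cN}\gamma(\Lambda_L(x))$, where
\[
\Lambda_L(x)=\{p:\ \|p\|\le R,\ \|p_L\|\le R,\ |\Delta H|\le R^2,\ x_L\notin G\}.
\]
If this maximum is less than $e^{-R^2}$, then $a[E^*](x)\le\delta t$.

Suppose instead that $\gamma(\Lambda_L(x))\ge e^{-R^2}$ for some $L\in\cN$. Let $x'\notin G$ be the endpoint for one momentum in $\Lambda_L(x)$. Then
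\[
|U(x')-U(x)|\le3R^2/2,\qquad\|x'-x_L^0\|+\|p_L^0\|\le Cs.
\]
Lemma~\ref{lem:end}(b) gives a set $Y\subset\Ball(x',Cs)$ of volume at least $e^{-Cs^2}$ on which $U\le U(x')+Cs^2$. If $K$ is large, $x'$ therefore satisfies \eqref{eq:G2}, and so it must violate \eqref{eq:G1}. That is, for some $z$,
\[
U(z)+C_f\|z-x'\|^2<U(x')-Ks^2 .
\]
Put $\tau=\min\{1/2,s/\|z-x'\|\}$ and $Y'=(1-\tau)Y+\tau z$. Then $Y'\subset\Ball(x_L^0,Cs)$ and $|Y'|\ge2^{-d}|Y|$. By convexity of $U+\frac{C_f}2\|\cdot-x'\|^2$, on $Y'$ we have
\[
U\le U(x')+Cs^2-\tau\big(Ks^2+\tfrac{C_f}{2}\|z-x'\|^2\big)\le U(x)+(C-K')s^2,
\]
where $K'=\min\{K/2,\sqrt{2KC_f}\}$. By Lemma~\ref{lem:end}(a), there is $C_2$ such that the chain at $x$ proposes a move in
\[
E'=\{\Delta H\le(C_2-K')s^2\}
\]
with probability at least $e^{-C_2s^2}$. Take $K$ so large that also $K'\ge2C_2+1+\log(1/\delta)$. Moves in $E'$ are then always accepted.

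Combining the two cases, at every $x\in D$ we have
\[
a[E^*]\le\delta t+e^{C_2s^2}a[E'],\qquad a[E'^*]\le e^{(C_2-K')s^2}\le\delta t\,e^{-C_2s^2}.
\]
Apply \eqref{eq:rev} first to $E$ and then to $E'$:
\[
\frac t2\int_{\{a_\cN\ge t\}\setminus G}\ph^2d\pi\le(4+8e^{C_2s^2})\cE_\pm(\ph)+6\delta t\|\ph\|_\pi^2 .
\]
This proves \eqref{eq:hardy}. From now on $K$ is fixed.

\emph{Step 3: inside $G$.} Let $x\in G$. By \eqref{eq:G2},
\begin{equation}\label{eq:conv}
(\eta*\pi)(z)\ge e^{-Cs^2-Cs\|z-x\|}\,\pi(x)\,\eta(z-x).
\end{equation}
Fix $r_0$ such that $\eta$ has mass at most $\delta/2$ outside $\Ball(0,r_0)$. For $\|z-x\|\le r_0$, inequalities \eqref{eq:G1} and \eqref{eq:conv} bound the conditional density of $X$ at $y$, given $Z=z$, by
\[
\exp\{Cs^2+C_f\|y-x\|^2-2C_f\|y-z\|^2\}\le\exp\{C's^2-\tfrac12C_f\|y-x\|^2\}.
\]
Hence $S(x,\Ball(x,r)^c)\le\delta$ for $r=C_3s$, with $C_3$ a large constant.

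For $y\in\Ball(x,r)$, substituting \eqref{eq:conv} in \eqref{eq:S} gives $S(x,y)\le e^{Cs^2}\pi(y)/\pi(x)$. For these $y$, \eqref{eq:G1} gives $\pi(y)/\pi(x)\le e^{Cs^2}$. Therefore
\[
S(x,y)\le e^{Cs^2}\min\{1,\pi(y)/\pi(x)\}\quad\text{on }\Ball(x,r).
\]
Next, \eqref{eq:G1} at $y=\hat x$ and \eqref{eq:descent} at $\tau=1$ give $\|v(x)\|\le Cs$. By Lemma~\ref{lem:v} and \eqref{eq:traj}, $\|x_L^0-x\|+\|p_L^0\|\le Cs$ for $L\in\cN$. Lemma~\ref{lem:end}(a) now gives
\[
S(x,dy)\le e^{Cs^2}P(x,dy)\quad\text{on }\Ball(x,r).
\]
We use this bound, and symmetry, for the pairs at distance at most $r$ that have a member in $G$. For the remaining pairs we use \eqref{eq:sym}. The result is
\begin{equation}\label{eq:compare}
\cE_\pm^S(\ph)\le e^{Cs^2}\cE_\pm(\ph)+2\delta\|\ph\|_\pi^2+2\int_{G^c}\ph^2d\pi .
\end{equation}

\emph{Step 4: the rate.} Combine \eqref{eq:Sgap}, \eqref{eq:hardy} and \eqref{eq:compare}, noting that $26\delta=c_S/2$. For centered $\ph$ and either sign,
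\[
\|\ph\|_\pi^2\le t^{-C}\cE_\pm(\ph)+C\int_{\{a_\cN<t\}}\ph^2d\pi .
\]
Put $\ph_\pm=(\ph\pm P\ph)/2$. Then $\ph=\ph_++\ph_-$ and $\cE_-(\ph_+)+\cE_+(\ph_-)=\frac12(\|\ph\|_\pi^2-\|P\ph\|_\pi^2)$. Applying the last inequality to $\ph_+$ and $\ph_-$ gives
\begin{equation}\label{eq:wpi}
\|\ph\|_\pi^2\le t^{-C}\big(\|\ph\|_\pi^2-\|P\ph\|_\pi^2\big)+C\,\pi\{a_\cN<t\}\sup|\ph|^2 .
\end{equation}
For any $|\ph|\le1$, the numbers $h_n=\Var_\pi(P^n\ph)-4C\pi\{a_\cN<t\}$ thus satisfy $h_{n+1}\le(1-t^C)h_n$ and $h_0\le1$. This proves \eqref{eq:rate}.

\emph{Step 5: the polynomial bound.} Fix a closed ball $\Ball_*$ of positive radius in the interior of $D$; $U$ is bounded on it. Since $g$ has an affine minorant, $U(x)\ge-C(1+\|x\|^2)$. For $x\in D$, $z\in\Ball_*$ and $\tau=(1+\|x\|)^{-2}$, it follows that
\[
U(x+\tau(z-x))\le U(x)+\tau\{U(z)-U(x)+\tfrac{C_f}2\|z-x\|^2\}\le U(x)+C .
\]
These points fill a set of volume $c\tau^d$ within distance $C$ of $x$. By Lemma~\ref{lem:v} and \eqref{eq:traj}, we may apply Lemma~\ref{lem:end}(a) with $R=C(1+\|v(x)\|)$. This gives
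\begin{equation}\label{eq:alow}
a_\cN(x)\ge c(1+\|x\|)^{-2d}e^{-C\|v(x)\|^2}.
\end{equation}
A law satisfying \eqref{eq:PI} has a finite second moment. Together with \eqref{eq:subg} and Markov's inequality, this yields $\pi\{a_\cN<t\}\le Ct^c$. Taking $t$ to be a small negative power of $n$ in \eqref{eq:rate} gives $\Gamma_n\le Cn^{-c}$.\hfill$\square$

\subsection{Part (c)}
Let $a_0=\inf_Da_\cN$. Taking $t=a_0/2$ in \eqref{eq:wpi} gives $\|P\ph\|_\pi\le\rho_0\|\ph\|_\pi$ for centered $\ph$, with $\rho_0<1$. The proposal need not have a density, so convergence from every starting point requires a further argument.

Fix $R\ge1$ with $\gamma(\|p\|>R)+e^{-R^2}\le a_0/4$, and let $E_0=\{L\in\cN,\|p\|\le R,\Delta H\le R^2\}$. Then $a[E_0]\ge3a_0/4$. At each $x$, some $L\in\cN$ therefore meets the hypothesis of Lemma~\ref{lem:end}(b). Integrating $\pi$ over the resulting set $Y$ shows that $\sup\pi<\infty$. Hence $V=\pi^{-\theta}$ is bounded away from zero.

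Let $0<\theta\le1/2$. From $\Delta U\le(\Delta H)_++\|p\|^2/2$ and $e^u-1\le ue^u$, we get
\[
\min\{1,e^{-\Delta H}\}(e^{\theta\Delta U}-1)_+\le\theta(1+\|p\|^2/2)e^{\|p\|^2/4}.
\]
So there is $C_d$, depending only on $d$, such that
\begin{equation}\label{eq:up}
\int\big(V(y)/V(x)-1\big)_+P(x,dy)\le C_d\theta .
\end{equation}
Put $M=16C_d/a_0$ and take $\theta\le1/M$. Call $x$ \emph{steep} if $a[E_0\cap\{\Delta U\le-M\}](x)\ge a_0/4$. At a steep point,
\begin{equation}\label{eq:steep}
PV/V\le1+C_d\theta-\tfrac{a_0}{4}(1-e^{-\theta M})\le1-C_d\theta .
\end{equation}

If $x$ is not steep, then for some $L\in\cN$ the momenta giving a move in $E_0\cap\{\Delta U>-M\}$ have $\gamma$-measure at least $a_0/2$. They satisfy $\|p_L\|^2\le3R^2+2M$. By Lipschitz continuity and Lemma~\ref{lem:end}(b), there are $R_1\ge1$ and $c>0$, independent of $x$ and $\theta$, such that
\[
\|p_L^0\|\le R_1,\qquad\int_{\Ball(x_L^0,R_1)}\min\{1,\pi(y)/\pi(x)\}\,dy\ge c .
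\]

For every $x\in D$, let $N(x,dy)$ be the measure $c'\min\{1,\pi(y)/\pi(x)\}dy$, restricted to the union of the balls $\Ball(x_L^0,R_1)$ with $L\in\cN$ and $\|p_L^0\|\le R_1$. By Lemma~\ref{lem:end}(a), we can choose $c'\in(0,1]$ so that $\bar P=P-N\ge0$. At points that are not steep, $N$ has mass at least some $c_1>0$, and \eqref{eq:up} gives $\bar PV/V\le1-c_1+C_d\theta$. Together with \eqref{eq:steep}, this shows that for small $\theta$ we have $\bar PV\le\rho_1V$ on all of $D$, with $\rho_1<1$.

Let $\ph=\mathbf 1_\Omega-\pi(\Omega)$ for a Borel set $\Omega$. Since $N(x,dy)\le\pi(dy)/\pi(x)$,
\[
|NP^k\ph(x)|\le\min\{1,\rho_0^k/\pi(x)\}\le\rho_0^{\theta k}V(x).
\]
The identity $P^n=\bar P^n+\sum_{j=0}^{n-1}\bar P^jNP^{n-1-j}$ now gives
\[
|P^n\ph|\le\big(C\rho_1^n+n\max\{\rho_1,\rho_0^\theta\}^{n-1}\big)V ,
\]
uniformly in $\Omega$. This proves (c).\hfill$\square$

\subsection{Part (a)}
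Since $\pi$ has no atoms, there is a centered $\ph$ that equals $\pm1$ on $\{a<1/(4n)\}$ and vanishes elsewhere. From a point of that set, the chain rejects $n$ times in a row with probability at least $3/4$. Hence $|P^n\ph|\ge1/2$ there, which gives the lower bound on $\Gamma_n$.

Now suppose that $P$ is geometrically ergodic. Then $(1-a(x))^n\le V(x)\rho^n$ for all $n$, so $a\ge1-\rho$. A reversible, geometrically ergodic kernel has an $L^2$ spectral gap \cite{rr,rtl2}: there is $c_0>0$ with $\cE_-(\ph)\ge c_0\|\ph\|_\pi^2$ for centered $\ph$. To prove \eqref{eq:PI}, it suffices to show that for every $\delta>0$ and all centered test functions,
\begin{equation}\label{eq:nec}
\cE_-(\ph)\le C(\delta)\|\nabla\ph\|_\pi^2+4\delta\|\ph\|_\pi^2 .
\end{equation}

The field $\bar v=v/\max\{1,\|v\|\}$ is $1$-Lipschitz. Thus the maps $T_\tau x=x-\tau\bar v(x)$, $0\le\tau\le1/2$, satisfy \eqref{eq:cov}. By \eqref{eq:descent}, $\pi(x)\le\pi(T_\tau x)$, and $\pi(x)\le e^{-C_fK/4}\pi(T_{1/2}x)$ when $\|v(x)\|>K\ge1$. Integrating
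\[
\ph(x)^2\le2\ph(T_{1/2}x)^2+\int_0^{1/2}\|\nabla\ph(T_\tau x)\|^2d\tau
\]
therefore gives
\begin{equation}\label{eq:vlarge}
\int_{\{\|v\|>K\}}\ph^2d\pi\le2^{d+1}e^{-C_fK/4}\|\ph\|_\pi^2+2^d\|\nabla\ph\|_\pi^2 .
\end{equation}
Choose $K$ so that the first coefficient is at most $\delta$.

On $\{\|v\|\le K\}$, the force $F$ is bounded by Lemma~\ref{lem:v}. Truncating $L$ and $p$ and using \eqref{eq:traj}, we find $r$ such that $P(x,\Ball(x,r)^c)\le\delta$ on this set. By \eqref{eq:sym} and \eqref{eq:vlarge}, the pairs at distance greater than $r$ contribute at most $4\delta\|\ph\|_\pi^2+C\|\nabla\ph\|_\pi^2$ to $\cE_-(\ph)$.

Every other pair lies in a common ball $\Ball=\Ball(j,r+\sqrt d)$ with $j\in\mathbb Z^d$. By \eqref{eq:sym} applied to $\ph-\ph_\Ball$, the pairs in $\Ball$ contribute at most $2\int_\Ball(\ph-\ph_\Ball)^2d\pi$. These balls have bounded overlap, so summing \eqref{eq:local} proves \eqref{eq:nec}.\hfill$\square$

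\section{Proof of Corollary~\ref{cor:svc}}\label{app:svc}
Fix $x_*$ in the interior of $D$ and $\xi_*\in\partial g(x_*)$. By monotonicity of $\partial g$ and \eqref{eq:tail}, for large $\|x\|$ and all $\xi\in\partial U(x)$,
\begin{equation}\label{eq:radial}
\langle\xi,x-x_*\rangle\ge\langle\nabla f(x)+\xi_*,x-x_*\rangle\ge c\|\nabla f(x)\|\|x-x_*\| .
\end{equation}
Hence $\|\nabla f(x)\|\le C(1+\|\xi\|)$ for all $x$ and $\xi\in\partial U(x)$, and \eqref{eq:Fbound} gives Assumption~\ref{ass:F}.

For smooth potentials, \eqref{eq:radial} implies \eqref{eq:PI} by \cite{bbcg}. The following argument allows constraints. By \eqref{eq:radial}, there is $r_0\ge d$ such that, along each ray $x_*+ru$ with $\|u\|=1$, $U$ increases at rate at least $2$ for $r\ge r_0$, until the ray leaves $D$. So $\mu(r)=r^{d-1}\pi(x_*+ru)$ satisfies $\int_r^\infty\mu\le\mu(r)$ for $r\ge r_0$.

Let $\psi$ be a test function that vanishes on $\Ball(x_*,r_0)$. Fubini's theorem gives $\int\psi^2\mu\le2\int|\psi\,\partial_r\psi|\mu$ on each ray. Integrating over directions and using Cauchy--Schwarz, we get $\|\psi\|_\pi\le2\|\nabla\psi\|_\pi$. Now take $\Ball=\Ball(x_*,r_0+1)$ and $\psi=\chi\cdot(\ph-\ph_\Ball)$, where $\chi$ is a smooth cutoff equal to $0$ on $\Ball(x_*,r_0)$ and to $1$ outside $\Ball$. Then
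\[
\|\ph-\ph_\Ball\|_\pi^2\le C\|\nabla\ph\|_\pi^2+C\int_\Ball(\ph-\ph_\Ball)^2d\pi,
\]
and \eqref{eq:local} gives \eqref{eq:PI}.

The remaining claims follow from Theorem~\ref{thm:main} with $\cN=\{1\}$, because \eqref{eq:alow} bounds $a_1$ below on bounded subsets of $D$.\hfill$\square$

\section{Proofs of Theorems~\ref{thm:l1} and \ref{thm:tuning}}\label{app:ex}
\subsection{The energy error}
Write $F_k=F(x_k)$ and $d_k=x_{k+1}-x_k$. Expanding the kinetic energy in \eqref{eq:leap} gives
\begin{equation}\label{eq:energy}
\Delta H=\Delta U-\frac12\sum_{k=0}^{L-1}\langle F_k+F_{k+1},d_k\rangle+\frac{\eps^2}{8}\big(\|F_L\|^2-\|F_0\|^2\big).
\end{equation}
If $g$ is Lipschitz, replacing $U$ by $f+g^\lambda$ changes the right-hand side by a bounded amount.

For $L=1$, \eqref{eq:energy} reads
\[
\Delta H=\Delta U-\langle F_1,d_0\rangle+\tfrac\eps2\langle F_1-F_0,p\rangle+\tfrac{\eps^2}8\|F_1-F_0\|^2 .
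\]
Let $f$ be convex and $g$ Lipschitz, and put $\nu=\|\nabla f(x_1)-\nabla f(x_0)\|$. Smooth convex functions satisfy $f(x_1)-f(x_0)-\langle\nabla f(x_1),d_0\rangle\le-\nu^2/(2C_f)$. With the convexity of $g^\lambda$, this gives
\begin{equation}\label{eq:one}
\Delta H\le\Big(\frac{\eps^2}{8}-\frac1{2C_f}\Big)\nu^2+C(1+\nu)\qquad(L=1,\ \|p\|\le1).
\end{equation}
To show that $\inf a_L>0$, it is enough to bound $\Delta H$ above, uniformly in $x$, on a fixed set of momenta of positive volume.

\subsection{Proof of Theorem~\ref{thm:l1}}
Assumption~\ref{ass:F} holds because $g$ is Lipschitz, and \eqref{eq:PI} holds by log-concavity. Since $\nabla^2f(x)=O(\|x\|^{m-2})$, every length is non-resonant by Remark~\ref{rem:nr}.

Consider any sequence of initial conditions with $r\to\infty$, $x/r\to u$, $\|u\|=1$ and $\|p\|=o(r^{m-1})$. Put $\zeta=\nabla f_\infty(u)$. Because $1<m<2$, induction in \eqref{eq:leap} gives $x_k/r\to u$ and $F_k=r^{m-1}(\zeta+o(1))$, and therefore
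\begin{equation}\label{eq:path}
d_k=-(k+\tfrac12)\eps^2r^{m-1}\zeta+o(r^{m-1}),\qquad x_k-x=-\tfrac12k^2\eps^2r^{m-1}\zeta+o(r^{m-1}).
\end{equation}
Along the polygonal path, $\nabla^2f=r^{m-2}(\nabla^2f_\infty(u)+o(1))$. The trapezoidal rule is exact for a constant Hessian. Hence $f$ contributes $o(r^{3m-4})$ to the first two terms of \eqref{eq:energy}.

Write $g^\lambda(x)=\alpha\sum_ih(x^{(i)})$. Here $h$ is even and convex, $|h'|\le1$, and $h'(z)=\operatorname{sign}z$ for $|z|\ge\alpha\lambda$. Put $\sigma_k^{(i)}=h'(x_k^{(i)})$. Then
\[
F_L-F_0=-\tfrac12L^2\eps^2r^{2m-3}\{\nabla^2f_\infty(u)\zeta+o(1)\}+\alpha(\sigma_L-\sigma_0).
\]
Taking the inner product with $F_L+F_0$ and substituting in \eqref{eq:energy}, we obtain
\begin{equation}\label{eq:expand}
\Delta H=\alpha\sum_{i=1}^dJ_i-\frac{L^2\eps^4}{8}q(u)r^{3m-4}+o(r^{m-1}+r^{3m-4}),
\end{equation}
where
\[
J_i=\sum_{k=0}^{L-1}\Big\{h(x^{(i)}_{k+1})-h(x^{(i)}_k)-\tfrac12(\sigma^{(i)}_k+\sigma^{(i)}_{k+1})d^{(i)}_k\Big\}+\frac{\eps^2}{4}r^{m-1}\zeta_i(\sigma^{(i)}_L-\sigma^{(i)}_0).
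\]
If $u_i\ne0$, then $h$ is eventually affine along the path, and $J_i=0$. If $u_i=0$, convexity gives $h(x^{(i)}_{k+1})-h(x^{(i)}_k)\le\sigma^{(i)}_{k+1}d^{(i)}_k$. By \eqref{eq:path},
\begin{equation}\label{eq:Jup}
J_i\le-\frac{\eps^2}{2}r^{m-1}\zeta_i\sum_{k=0}^{L-1}k(\sigma^{(i)}_{k+1}-\sigma^{(i)}_k)+o(r^{m-1})\le\{(L-1)\eps^2|\zeta_i|+o(1)\}r^{m-1}.
\end{equation}
The last step holds because the sum equals $(L-1)\sigma_L^{(i)}-\sum_{k=1}^{L-1}\sigma_k^{(i)}$.

\emph{Part (a).} If $m>3/2$, then $3m-4>m-1$. If $m=3/2$, then \eqref{eq:expand} and \eqref{eq:Jup} give
\[
\Delta H\le\{\tfrac18L^2\eps^2q(u)(\eps_*^2-\eps^2)+o(1)\}r^{1/2}.
\]
In both cases $\Delta H\to-\infty$ along every sequence as above. By compactness of the sphere and continuity, $\Delta H$ is bounded above on $\{\|p\|\le1\}$. Theorem~\ref{thm:main}(c) applies.

\emph{Part (b).} Since $m\le3/2$, the same compactness argument gives $\Delta H\le C(1+\|x\|)^{m-1}$ for $\|p\|\le1$. Hence $a(x)\ge e^{-C(1+\|x\|)^{m-1}}$. As $U(x)\ge c\|x\|^m-C$, it follows that
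\[
\pi\{a<t\}\le C\exp\{-c(\log(1/t))^{m/(m-1)}\}.
\]
Corollary~\ref{cor:iff} gives the upper bound on $\Gamma_n$.

For the lower bound, fix a unit vector $u$ and a number $\beta$ with $(L-1)^2<\beta<L^2$. Let $x$ lie in the unit ball centered at
\[
z_r=ru+\tfrac12\beta\eps^2r^{m-1}\sum_{i:\,u_i=0}\zeta_ie_i ,
\]
where the $e_i$ are the coordinate vectors. Suppose $u_i=0$ and $\zeta_i\ne0$. By \eqref{eq:path},
\[
x_k^{(i)}=\tfrac12(\beta-k^2)\eps^2r^{m-1}\zeta_i+o(r^{m-1}).
\]
For large $r$ we thus have $\sigma_k^{(i)}=\operatorname{sign}\zeta_i$ for $k<L$, and $\sigma_L^{(i)}=-\operatorname{sign}\zeta_i$. Only the last step contributes to the sum in $J_i$, and
\[
J_i=\tfrac12\{L^2+(L-1)^2-2\beta-1+o(1)\}\eps^2|\zeta_i|r^{m-1}=\{L(L-1)-\beta+o(1)\}\eps^2|\zeta_i|r^{m-1}.
\]
If $u_i=\zeta_i=0$, then $J_i=o(r^{m-1})$.

Choose $u$ nearly attaining $\omega$, and $\beta$ close to $(L-1)^2$. Under either hypothesis of (b), \eqref{eq:expand} gives $\Delta H\ge cr^{m-1}$ for large $r$. Since the expansion holds along every sequence, this bound is uniform over $x\in\Ball(z_r,1)$ and $\|p\|\le r^{(m-1)/2}$. The remaining momenta have probability at most $e^{-cr^{m-1}}$. So for large $r$,
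\[
a\le e^{-cr^{m-1}}\ \text{ on }\Ball(z_r,1),\qquad\pi(\Ball(z_r,1))\ge e^{-Cr^m}.
\]
In particular $\inf a=0$. Theorem~\ref{thm:main}(a), with $r$ a large multiple of $(\log n)^{1/(m-1)}$, gives the lower bound and rules out geometric ergodicity.

\emph{Part (c).} For $m>3/2$, the proof of (a) applies with $L=1$. For $m\le3/2$ and $\|p\|\le1$, the quantity $\nu=O((1+\|x\|)^{2m-3})$ is bounded, so \eqref{eq:one} bounds $\Delta H$ above. In both cases $\inf a_1>0$, and Theorem~\ref{thm:main}(c) applies with $\cN=\{1\}$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:tuning}}
\emph{Part (a).} Assumption~\ref{ass:F} holds because $g$ is Lipschitz. Since $F(x)-Ax$ is bounded, $L$ is non-resonant with $\kappa=0$.

Let $(\bar x_k,\bar p_k)$ be the leapfrog path for the force $Ax$, started from $(x,0)$. Then $\bar x_L=\mathsf T_L(I-\eps^2A/2)x$, where $\mathsf T_L$ is the Chebyshev polynomial. Moreover,
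\[
\|\bar x_L-x\|+\|\bar p_L\|\le C\|Ax\|,\qquad\|x_L-\bar x_L\|+\|p_L-\bar p_L\|\le C(1+\|p\|).
\]
For the purely quadratic potential, the first two terms of \eqref{eq:energy} cancel. Therefore
\[
\Delta H=\frac{\eps^2}{8}\Big(\|\mathsf T_L(I-\eps^2A/2)Ax\|^2-\|Ax\|^2\Big)+O\big((1+\|p\|)(1+\|p\|+\|Ax\|)\big).
\]
We have $|\mathsf T_L(1-z/2)|<1$ for $z\in(0,4)\setminus\cR_L$, and $|\mathsf T_L(1-z/2)|>1$ for $z>4$.

If $\eps^2\|A\|<4$, the leading term is at most $-c\|Ax\|^2$, because $Ax$ is orthogonal to $\ker A$. Hence $\Delta H$ is bounded above for $\|p\|\le1$, and Theorem~\ref{thm:main}(c) applies.

If $\eps^2\|A\|>4$, let $u$ be a unit eigenvector for the largest eigenvalue. For large $r$ and a small constant $c'$, we have $\Delta H\ge cr^2$ whenever $x\in\Ball(ru,1)$ and $\|p\|\le c'r$. So $a\le e^{-cr^2}$ on a set of mass at least $e^{-Cr^2}$. Parts (a) and (b) of Theorem~\ref{thm:main} give the two bounds on $\Gamma_n$.

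\emph{Part (b).} The target is log-concave, Assumption~\ref{ass:F} holds, and the right-hand side of \eqref{eq:one} is bounded above. Apply Theorem~\ref{thm:main}(c) with $\cN=\{1\}$.

\emph{Part (c).} Condition \eqref{eq:tail} holds. By Corollaries~\ref{cor:iff} and \ref{cor:svc}, geometric ergodicity is therefore equivalent to $\inf_Da_1>0$. Put $B=I-\eps^2A/2$. Since $\nabla g^\lambda=0$ on $D$, the proposal is $x_1=Bx+\eps p-\eps^2\nabla f(0)/2$.

If $B_{ij}<0$, the proposal from $re_j$ leaves $D$ with probability tending to one as $r\to\infty$, so $\inf_D a_1=0$.

Suppose that $B$ has no negative entry. By the Perron--Frobenius theorem its spectral radius is an eigenvalue, and hence $\|B\|<1$. Restrict $p$ to the fixed cube on which $\eps p-\eps^2\nabla f(0)/2\in[0,1]^d$. Then $x_1\in D$, and \eqref{eq:energy} gives
\[
\Delta H=\frac{\eps^2}8\big(\|BF_0+\eps Ap\|^2-\|F_0\|^2\big).
\]
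This is bounded above uniformly in $x$, so $\inf_D a_1>0$.\hfill$\square$

\begin{thebibliography}{99}
\bibitem{pereyra} M. Pereyra, ``Proximal Markov chain Monte Carlo algorithms,'' \emph{Stat. Comput.}, vol. 26, 2016.
\bibitem{dmp} A. Durmus, \'E. Moulines, and M. Pereyra, ``Efficient Bayesian computation by proximal Markov chain Monte Carlo: When Langevin meets Moreau,'' \emph{SIAM J. Imaging Sci.}, vol. 11, 2018.
\bibitem{chaari} L. Chaari, J.-Y. Tourneret, C. Chaux, and H. Batatia, ``A Hamiltonian Monte Carlo method for non-smooth energy sampling,'' \emph{IEEE Trans. Signal Process.}, vol. 64, 2016.
\bibitem{svc} A. Shukla, D. Vats, and E. C. Chi, ``Proximal Hamiltonian Monte Carlo,'' arXiv:2510.22252, 2025.
\bibitem{bc} H. H. Bauschke and P. L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed. Springer, 2017.
\bibitem{bobkov} S. G. Bobkov, ``Isoperimetric and analytic inequalities for log-concave probability measures,'' \emph{Ann. Probab.}, vol. 27, 1999.
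\bibitem{rw} M. R\"ockner and F.-Y. Wang, ``Weak Poincar\'e inequalities and $L^2$-convergence rates of Markov semigroups,'' \emph{J. Funct. Anal.}, vol. 185, 2001.
\bibitem{alpw} C. Andrieu, A. Lee, S. Power, and A. Q. Wang, ``Comparison of Markov chains via weak Poincar\'e inequalities with application to pseudo-marginal MCMC,'' \emph{Ann. Statist.}, vol. 50, 2022.
\bibitem{rtmala} G. O. Roberts and R. L. Tweedie, ``Exponential convergence of Langevin distributions and their discrete approximations,'' \emph{Bernoulli}, vol. 2, 1996.
\bibitem{lbbg} S. Livingstone, M. Betancourt, S. Byrne, and M. Girolami, ``On the geometric ergodicity of Hamiltonian Monte Carlo,'' \emph{Bernoulli}, vol. 25, 2019.
\bibitem{rtrwm} G. O. Roberts and R. L. Tweedie, ``Geometric convergence and central limit theorems for multidimensional Hastings and Metropolis algorithms,'' \emph{Biometrika}, vol. 83, 1996.
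\bibitem{dms} A. Durmus, \'E. Moulines, and E. Saksman, ``Irreducibility and geometric ergodicity of Hamiltonian Monte Carlo,'' \emph{Ann. Statist.}, vol. 48, 2020.
\bibitem{gruffaz} S. Gruffaz, K. Kim, F. Guehtar, H. Duval-Decaix, and P. Trautmann, ``A theoretical comparison of No-U-Turn sampler variants: Necessary and sufficient convergence conditions and mixing time analysis under Gaussian targets,'' arXiv:2603.18640, 2026.
\bibitem{dm} A. Oliviero-Durmus and \'E. Moulines, ``On geometric convergence for the Metropolis-adjusted Langevin algorithm under simple conditions,'' \emph{Biometrika}, vol. 111, 2024.
\bibitem{lt} S. Liu and X. T. Tong, ``Spectral gap of Metropolis algorithms for non-smooth distributions under isoperimetry,'' arXiv:2601.21763, 2026.
\bibitem{transfer} ``A direct approach to transferring Poincar\'e inequalities from diffusions to Markov chains,'' arXiv:2612.42881.
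\bibitem{lst} Y. T. Lee, R. Shen, and K. Tian, ``Structured logconcave sampling with a restricted Gaussian oracle,'' in \emph{Proc. COLT}, 2021.
\bibitem{ccsw} Y. Chen, S. Chewi, A. Salim, and A. Wibisono, ``Improved analysis for a proximal algorithm for sampling,'' in \emph{Proc. COLT}, 2022.
\bibitem{dolph} C. L. Dolph, ``Nonlinear integral equations of the Hammerstein type,'' \emph{Trans. Amer. Math. Soc.}, vol. 66, 1949.
\bibitem{dinh} V. C. Dinh, L. S. T. Ho, and C. V. Nguyen, ``Hamiltonian Monte Carlo on ReLU neural networks is inefficient,'' arXiv:2410.22065, 2024.
\bibitem{rr} G. O. Roberts and J. S. Rosenthal, ``Geometric ergodicity and hybrid Markov chains,'' \emph{Electron. Commun. Probab.}, vol. 2, 1997.
\bibitem{rtl2} G. O. Roberts and R. L. Tweedie, ``Geometric $L^2$ and $L^1$ convergence are equivalent for reversible Markov chains,'' \emph{J. Appl. Probab.}, vol. 38A, 2001.
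\bibitem{bbcg} D. Bakry, F. Barthe, P. Cattiaux, and A. Guillin, ``A simple proof of the Poincar\'e inequality for a large class of probability measures,'' \emph{Electron. Commun. Probab.}, vol. 13, 2008.
\end{thebibliography}
\end{document}
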